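\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{A\hspace{-3pt}}

\newcommand{\Algo}{\texttt{FAVANO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Set}{\mathcal{S}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\rms}{\operatorname{rms}}

\title{\Algo\ Revisited: A Short Convergence Proof for\\ Asynchronous Federated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the nonconvex convergence guarantee for \Algo, the asynchronous federated learning method of Leconte, Nguyen and Moulines. Two elementary lemmas replace seventeen auxiliary statements, and both reweighting rules are handled at once. The resulting bound improves, term by term, on the one reached in the original proof. The theorem as printed needs two corrections: its statement omits a drift term that appears in its proof, and a square is missing from one constant. We show by example that each correction is necessary.
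\end{abstract}

\section{Introduction}

In federated learning, a server trains a model on data held by $n$ clients, usually by averaging the results of local stochastic gradient steps \cite{fedavg}. If every contacted client must complete $K$ such steps, the slowest one sets the pace. \Algo\ \cite{favano} avoids the wait. The server interrupts $s$ random clients, and each reports its progress so far, rescaled to compensate for its speed.

The main theorem of \cite{favano} bounds the mean squared gradient at the average of all the models. Its proof goes through seventeen auxiliary statements. They include a five-step expansion of a potential, an induction over the local steps, and separate variance formulas for two reweighting rules. Most of this work can be avoided.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove convergence from two short lemmas (Theorem~\ref{thm:main}), under the assumptions and the learning rate condition of \cite{favano}. The constants are smaller, and a factor $s^2$ disappears from the second-order term. The proof also covers two cases left out by the original argument: $s=n$, where its contraction constant vanishes, and admissible learning rates above $1/(4LK^2)$, which one of its lemmas excludes.
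\item We identify what must be corrected in \cite[Theorem~3]{favano}, which is false as printed (Proposition~\ref{prop:false}). The drift term derived in \cite[Appendix~B.6]{favano} must be kept, and a square must be restored in the constant $b$ for deterministic weights. Corollary~\ref{cor:original} gives the corrected theorem with all its original numerical constants. It also shows that the drift term may be dropped when $K\le 4s$.
\end{itemize}

Three choices make the proof short. First, we measure the new models against the \emph{old} mean. Only the contacted nodes then matter, and their deviations partly cancel because they are sampled without replacement. Second, a local displacement and a transmitted update are both weighted sums of the same gradients, so one inequality bounds both. Third, we take root mean squares over clients and rounds, which leaves four scalar inequalities to combine.

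\section{Related Works}

The closest analyses are that of \cite{favano} and that of QuAFL \cite{quafl}, on which it is modelled. We take the mean model and the variance potential from these papers; a potential of this kind was used earlier for pairwise averaging in \cite{swarm}. We know of no other proof of the guarantee for \Algo.

Combining a descent inequality with a consensus estimate is standard in decentralized optimization \cite{lian,koloskova}. The same pattern is used in \cite{fedawe}, where averaging through a server is viewed as gossip. The general theorem of \cite{koloskova} does not apply directly here, since all its nodes take one gradient step per iteration. In \Algo\ only the nodes being averaged move, each by a rescaled sum of a random number of gradients.

From FedNova \cite{fednova} we borrow the description of a normalized update by a vector of weights, and the device of bounding the local drift in terms of itself. The negative correlation of sampling without replacement is classical. The bias caused by client drift is well documented for federated averaging \cite{scaffold,woodworth,glasgow}, and our first counterexample adapts the two quadratics of unequal curvature used in \cite{woodworth,glasgow}. No result from these papers is needed in our proofs.

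\section{Algorithm}
\label{sec:algo}

The objective is $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb{R}^d$. Fix integers $1\le s\le n$ and $K,T\ge1$, and a learning rate $\eta>0$. We study the round-based model for which the theorem of \cite{favano} is formulated, numbering the rounds from $0$. The server holds $w^0_t$ and client $i$ holds $w^i_t$. All $n+1$ models start at the same deterministic point.

In round $t$, client $i$ has a local trajectory driven by its stochastic gradient oracle $\widetilde g^i$:
\[
x^i_{t,q}=w^i_t-\eta\sum_{r<q}\widetilde h^i_{t,r},\qquad
\widetilde h^i_{t,q}=\widetilde g^i(x^i_{t,q}),\qquad q=1,\dots,K.
\]
It has time for a random number $E^i_t$ of steps, with $\mathbf P(E^i_t>0)>0$, and uses the first $m^i_t=E^i_t\wedge K$. Its update is
\[
\check h^i_t=\sum_{q=1}^K c^i_{t,q}\widetilde h^i_{t,q},\qquad
c^i_{t,q}=\frac{\mathbf 1\{q\le m^i_t\}}{\alpha^i_t},\qquad
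\alpha^i_t=\begin{cases}\mathbf P(m^i_t>0)\,m^i_t&\text{(stochastic weights)},\\ \E[m^i_t]&\text{(deterministic weights)},\end{cases}
\]
with $0/0=0$. The server draws a uniform set $\Set_t$ of $s$ clients. Put $\Act_t=\Set_t\cup\{0\}$ and $u_t=\frac1s\sum_{i\in\Set_t}\check h^i_t$. Then
\begin{equation}\label{eq:update}
w^j_{t+1}=\frac1{s+1}\Big(\sum_{k\in\Act_t}w^k_t-s\eta u_t\Big)\quad(j\in\Act_t),\qquad
w^j_{t+1}=w^j_t\quad(j\notin\Act_t).
\end{equation}
As in the analysis of \cite{favano}, the counts $(E^i_t)_i$ are independent of the earlier rounds and the gradients of round $t$ taken together, and $\Set_t$ is independent of all of these.

\section{Analysis}

\noindent\textbf{Preliminaries.}
Both rules give nonnegative weights with $\E\sum_q c^i_{t,q}=1$. Beyond this, we only need constants $a,b$ such that
\begin{equation}\label{eq:ab}
\frac1n\sum_{i=1}^n\E\sum_q (c^i_{t,q})^2\le a,\qquad
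\max_i\,\E\Big[\Big(\sum_q c^i_{t,q}\Big)^2\Big]\le b\qquad\text{for all }t.
\end{equation}
By Cauchy--Schwarz, $b\ge1$ and $a\ge 1/K$. Table~\ref{tab:weights} lists the two moments beside the constants printed in \cite{favano}, which we denote by $\bar a=\frac1n\sum_i a^i$ and $\bar b=\max_i b^i$. These are treated there as independent of $t$.

The choice $a=\bar a$ always satisfies \eqref{eq:ab}. So does $b=\bar b$ for stochastic weights, and for deterministic weights if every $\E[m^i_t]\ge1$. In the remaining case one takes $b=\max_i\E[(m^i_t)^2]/\E[m^i_t]^2$. This squared denominator appears in the computation of \cite[Appendix~B.3]{favano} and is then lost.

\begin{table}[ht]
\centering
\caption{Moments of the weights of client $i$, with $m=m^i_t$ and $p=\mathbf P(m>0)$.}
\label{tab:weights}
\smallskip
\begin{tabular}{lcccc}
\toprule
Weights & $v=\E\sum_q c_q^2$ & $\E[(\sum_q c_q)^2]$ & printed $a^i$ & printed $b^i$\\
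\midrule
stochastic & $p^{-2}\,\E[\mathbf 1\{m>0\}/m]$ & $1/p$ & $v+1/(K^2p)$ & $1/p$\\
deterministic & $1/\E[m]$ & $\E[m^2]/\E[m]^2$ & $v+\E[m^2]/(K^2\E[m])$ & $\E[m^2]/\E[m]$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Assumptions and notations.}
The assumptions are those of \cite{favano}.

\begin{assumption}
The function $f$ is bounded below by a number $f_*$.
\end{assumption}
\begin{assumption}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
Given the earlier rounds and the earlier local steps of client $i$, the noise $\widetilde h^i_{t,q}-\nabla f_i(x^i_{t,q})$ has mean zero and second moment at most $\sigma^2$.
\end{assumption}
\begin{assumption}
For some $G\ge0$ and $B\ge1$, one has $\frac1n\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$ at every $x$.
\end{assumption}

The mean model, the potential, the effective step and the initial gap are
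\[
\mu_t=\frac1{n+1}\sum_{j=0}^n w^j_t,\qquad
\Phi_t=\sum_{j=0}^n\|w^j_t-\mu_t\|^2,\qquad
\gamma=\frac{s\eta}{n+1},\qquad F=f(\mu_0)-f_*.
\]
For a random vector $Z$, write $\|Z\|_2=(\E\|Z\|^2)^{1/2}$. For numbers $z^i_t$, write $\rms(z^i_t)=\big(\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n(z^i_t)^2\big)^{1/2}$. Both are norms. Define
\[
g^i_t=\|\nabla f_i(\mu_t)\|_2,\qquad
\delta^i_t=\max_{q\le K}\|\nabla f_i(x^i_{t,q})-\nabla f_i(\mu_t)\|_2,
\]
\[
\Gamma=\rms(g^i_t),\qquad \Delta=\rms(\delta^i_t),\qquad
D=\rms\big(\|w^i_t-\mu_t\|_2\big),\qquad H=\rms\big(\|\check h^i_t\|_2\big).
\]
The quantity to be bounded is
\[
R^2=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\mu_t)\|^2 ,
\]
and A4 gives $\Gamma^2\le G^2+B^2R^2$.

\medskip\noindent\textbf{Bounding the potential and the local steps.}
The first lemma says that a client stays, on average, within a few steps of the mean, whatever $n$ and $s$ are.

\begin{lemma}\label{lem:potential}
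We have $\frac1{nT}\sum_{t=0}^{T-1}\E\Phi_t\le6\eta^2H^2$. In particular, $D\le\frac52\eta H$.
\end{lemma}

The second bounds the size of the updates and the error in the local gradients.

\begin{lemma}\label{lem:local}
Under A2, A3 and \eqref{eq:ab},
\begin{align}
H&\le\sqrt b\,(\Gamma+\Delta)+\sqrt a\,\sigma,\label{eq:H}\\
\Delta&\le LD+L\eta\big((K-1)(\Gamma+\Delta)+\sqrt{K-1}\,\sigma\big).\label{eq:Delta}
\end{align}
\end{lemma}

Neither lemma restricts the learning rate. Their proofs, and that of the theorem, are in Appendix~\ref{app:proofs}.

\medskip\noindent\textbf{Convergence results.}

\begin{theorem}\label{thm:main}
Assume A1 to A4, let $a,b$ satisfy \eqref{eq:ab}, and let $\eta\le\frac1{20B^2bKLs}$. Then
\begin{align*}
R^2\le{}&\frac{3(n+1)F}{2Ts\eta}+\frac{Ls\eta}{n+1}\,(a\sigma^2+6bG^2)\\
&+200L^2\eta^2(a\sigma^2+bG^2)+32L^2\eta^2\big((K-1)\sigma^2+(K-1)^2G^2\big).
\end{align*}
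\end{theorem}

To compare with \cite{favano}, put
\[
\mathcal B(a,b)=\frac{2(n+1)F}{Ts\eta}+\frac{Ls\eta}{n+1}(a\sigma^2+8bG^2)+L^2s^2\eta^2(720a\sigma^2+5600bG^2).
\]
With $(a,b)=(\bar a,\bar b)$, the proof in \cite[Appendix~B.6]{favano} ends with
\begin{equation}\label{eq:full}
R^2\le\mathcal B(a,b)+8L^2\eta^2K^2(\sigma^2+4G^2),
\end{equation}
and terms in $K^2$ also appear in the complexity bounds of that paper. The statement of its Theorem~3 reads instead
\begin{equation}\label{eq:printed}
R^2\le\mathcal B(a,b).
\end{equation}

\begin{corollary}\label{cor:original}
Under the hypotheses of Theorem~\ref{thm:main}, inequality \eqref{eq:full} holds. If $K\le4s$, so does \eqref{eq:printed}.
\end{corollary}

\begin{proof}
The first claim follows term by term, since $4(K-1)\le K^2$. For the second, $a\ge1/K$ and $b\ge1$ bound the last two terms of Theorem~\ref{thm:main} by $(200+32K^2)L^2\eta^2(a\sigma^2+bG^2)$. If $K\le4s$, then $200+32K^2\le720s^2$.
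\end{proof}

The range $K\le4s$ includes the setting $K=s=20$ of the main experiments in \cite{favano}.

\section{Counterexamples}

The two departures from the printed statement cannot be avoided.

\begin{proposition}\label{prop:false}
Take the printed constants $(a,b)=(\bar a,\bar b)$ and any $s\ge1$. There are instances satisfying A1 to A4 and $\eta\le1/(20B^2\bar bKLs)$ in which
\begin{enumerate}
\item[(i)] inequality \eqref{eq:printed} fails, for both reweighting rules, although $\bar a,\bar b$ satisfy \eqref{eq:ab};
\item[(ii)] even \eqref{eq:full} fails, for deterministic weights with $\E[m^i_t]<1$.
\end{enumerate}
\end{proposition}

Both instances consist of one-dimensional quadratics with exact gradients; see Appendix~\ref{app:counter}. In the first, $R^2$ stays above a constant multiple of $L^2\eta^2K^2G^2$ as $T\to\infty$, so this term of Theorem~\ref{thm:main} has the right order.

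\section{Conclusion}

The convergence of \Algo\ follows from one cancellation in the server average, one inequality for weighted sums of local gradients, and the usual descent step. The speeds of the clients enter only through the two moments in \eqref{eq:ab}. The argument sharpens the original guarantee, and the examples show that its drift term has to stay.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Preliminaries}

All second moments below are finite, because the gradients grow at most linearly, the noise has finite variance and the weights are bounded. Summing \eqref{eq:update} over $j$ gives the first relation below. The other two follow from uniform sampling and convexity, with $\E_{\Set}$ the expectation over $\Set_t$ alone:
\begin{equation}\label{eq:basic}
\mu_{t+1}=\mu_t-\gamma u_t,\qquad
\E_{\Set}u_t=\frac1n\sum_{i=1}^n\check h^i_t,\qquad
\E_{\Set}\|u_t\|^2\le\frac1n\sum_{i=1}^n\|\check h^i_t\|^2.
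\end{equation}

\subsection{Useful Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Fix $t$ and put $y^j=w^j_t-\mu_t$, $Y=\sum_{j\in\Act_t}y^j$ and $Q=\sum_{j\in\Act_t}\|y^j\|^2$. A given client is selected with probability $s/n$, and a given pair of clients with some probability $\pi\le s/n$ (take $\pi=0$ if $n=1$). Since $\sum_{i\ge1}y^i=-y^0$, the cross terms of $\|Y\|^2$ satisfy
\begin{equation}\label{eq:cross}
\E_{\Set}\big[\|Y\|^2-Q\big]=-\frac{2s}n\|y^0\|^2+\pi\Big(\|y^0\|^2-\sum_{i\ge1}\|y^i\|^2\Big)\le0.
\end{equation}
The mean minimizes the sum of squared distances, so by \eqref{eq:update},
\[
\Phi_{t+1}\le\sum_{j=0}^n\|w^j_{t+1}-\mu_t\|^2=\Phi_t-Q+\frac{\|Y-s\eta u_t\|^2}{s+1}.
\]
Young's inequality gives $\|Y-s\eta u_t\|^2\le(1+\frac s2)\|Y\|^2+(1+\frac2s)s^2\eta^2\|u_t\|^2$. Using \eqref{eq:cross}, then $\E_{\Set}Q\ge\frac sn\Phi_t$ and $1+\frac2s\le3$, we get
\[
\E\Phi_{t+1}\le\E\Phi_t-\frac{s^2}{2(s+1)}\Big(\frac{\E\Phi_t}n-6\eta^2\,\E\|u_t\|^2\Big).
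\]
Sum over $t<T$, and use $\Phi_0=0\le\Phi_T$ and \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix $i,t$ and omit these indices. We have $\|\nabla f_i(x_q)\|_2\le g+\delta$, and by A3 the noises of different local steps are orthogonal. Hence, for any deterministic $z_1,\dots,z_K\ge0$,
\begin{equation}\label{eq:weighted}
\Big\|\sum_q z_q\widetilde h_q\Big\|_2\le(g+\delta)\sum_q z_q+\sigma\Big(\sum_q z_q^2\Big)^{1/2}.
\end{equation}
The weights $c_q$ are independent of the gradients. We may therefore condition on them, apply \eqref{eq:weighted} with $z=c$, and use the triangle inequality for $\|\cdot\|_2$:
\[
\|\check h\|_2\le\sqrt b\,(g+\delta)+\sigma\Big(\E\sum_q c_q^2\Big)^{1/2}.
\]
Next, $x_q-\mu=w-\mu-\eta\sum_{r<q}\widetilde h_r$. So A2 and \eqref{eq:weighted} with $z_r=\mathbf 1\{r<q\}$ give
\[
\delta\le L\|w-\mu\|_2+L\eta\big((K-1)(g+\delta)+\sqrt{K-1}\,\sigma\big).
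\]
Apply the triangle inequality for $\rms$ to the last two displays.
\end{proof}

\subsection{Convergence result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: descent.} Since $f$ is $L$-smooth and $\mu_{t+1}=\mu_t-\gamma u_t$,
\[
\gamma\,\E\langle\nabla f(\mu_t),u_t\rangle\le\E f(\mu_t)-\E f(\mu_{t+1})+\frac{L\gamma^2}2\E\|u_t\|^2.
\]
The weights are independent of the past and the gradients, their expectations add up to $1$, and the noise is centred. Thus
\begin{align*}
\E\langle\nabla f(\mu_t),\check h^i_t\rangle
&=\sum_q\E[c^i_{t,q}]\;\E\langle\nabla f(\mu_t),\nabla f_i(x^i_{t,q})\rangle\\
&\ge\E\langle\nabla f(\mu_t),\nabla f_i(\mu_t)\rangle-\|\nabla f(\mu_t)\|_2\,\delta^i_t.
\end{align*}
By Cauchy--Schwarz, the average of the last line over $i$ and $t$ is at least $R^2-R\Delta$. With \eqref{eq:basic} and A1, telescoping gives
\begin{equation}\label{eq:descent}
R^2\le\frac F{\gamma T}+R\Delta+\frac{L\gamma}2H^2.
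\end{equation}

\noindent\textbf{Step 2: bound on $\Delta$.} Put
\[
k=\tfrac52\sqrt b+K-1,\qquad M=L\eta\Big(kG+\big(\tfrac52\sqrt a+\sqrt{K-1}\big)\sigma\Big).
\]
Insert $D\le\frac52\eta H$ and \eqref{eq:H} into \eqref{eq:Delta}, and use $\Gamma\le G+BR$. The result is $\Delta\le L\eta k\,(BR+\Delta)+M$. Since $k\le\frac52bK$, the learning rate condition gives $L\eta kB\le\frac18$. Therefore $7\Delta\le R+8M$, and
\begin{equation}\label{eq:Delta2}
2\Delta^2\le\tfrac4{49}(R^2+64M^2)\le\tfrac1{12}R^2+\tfrac{16}3M^2.
\end{equation}

\noindent\textbf{Step 3: conclusion.} As $\frac34+\frac18+\frac18=1$, Cauchy--Schwarz turns \eqref{eq:H} into $H^2\le\frac43a\sigma^2+8b\Gamma^2+8b\Delta^2$. Moreover $4L\gamma bB^2\le\frac1{5K(n+1)}\le\frac1{10}$, so
\[
\frac{L\gamma}2H^2\le L\gamma\big(\tfrac23a\sigma^2+4bG^2\big)+\tfrac1{10}(R^2+\Delta^2).
\]
Using $R\Delta\le\frac17R^2+\frac74\Delta^2$ and then \eqref{eq:Delta2},
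\[
R\Delta+\tfrac1{10}(R^2+\Delta^2)\le\tfrac14R^2+2\Delta^2\le\tfrac13R^2+\tfrac{16}3M^2.
\]
Substituting these two displays into \eqref{eq:descent} and rearranging, we obtain
\[
R^2\le\frac{3F}{2\gamma T}+L\gamma(a\sigma^2+6bG^2)+8M^2.
\]
Finally, $M$ is a sum of four terms, so
\[
8M^2\le32L^2\eta^2\Big(\tfrac{25}4bG^2+(K-1)^2G^2+\tfrac{25}4a\sigma^2+(K-1)\sigma^2\Big).\qedhere
\]
\end{proof}

\section{Details of the counterexamples}
\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
\emph{(i)} Fix $s$, let $K$ be large, and take $n=2K^2$, $E^i_t\equiv K$, $\eta=1/(40sK^2)$ and $\mu_0=0$. Half of the clients have $f_i(x)=\frac12(x-1)^2$, the others have $f_i(x)=\frac14(x+2)^2$, and the gradients are exact. Then $f'(x)=\frac34x$ and $\frac1n\sum_if_i'(x)^2=\frac58x^2-\frac12x+1$. So A1 to A4 hold with $f_*=0$, $L=\sigma=1$ and $B^2=G^2=2$.

Both rules give $\alpha^i_t=K$, with $\bar a\le2$ and $\bar b\in\{1,K\}$. The learning rate is therefore admissible, and
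\[
\lim_{T\to\infty}\mathcal B(\bar a,\bar b)=O(K^{-3}).
\]
The updates of the two kinds of client are $\lambda_1(w^i_t-1)$ and $\lambda_2(\frac12w^i_t+1)$, where
\[
\lambda_1=\frac1K\sum_{q=0}^{K-1}(1-\eta)^q,\qquad
\lambda_2=\frac1K\sum_{q=0}^{K-1}\Big(1-\frac\eta2\Big)^q,\qquad
\lambda_2-\lambda_1=\frac{\eta(K-1)}4+O(\eta^2K^2).
\]
Each $w^i_t-\eta\check h^i_t$ is a convex combination of $w^i_t$ and the minimizer of $f_i$. Hence all models stay in $[-2,1]$, so $H\le3$, and Lemma~\ref{lem:potential} gives $D\le\frac{15}2\eta$. By \eqref{eq:basic},
\[
\E u_t\ge\frac{\lambda_2-\lambda_1}2-\frac1n\sum_{i=1}^n\E|w^i_t|,\qquad
\gamma\sum_{t<T}u_t=\mu_0-\mu_T\le2.
\]
Since $|w^i_t|\le|w^i_t-\mu_t|+\frac43|f'(\mu_t)|$, averaging over $t$ yields
\[
\frac{\lambda_2-\lambda_1}2\le\frac2{\gamma T}+\frac{15}2\eta+\frac43R.
\]
Thus $\liminf_{T\to\infty}R\ge(\frac3{32}-o(1))\,\eta K$ as $K\to\infty$. As $\eta^2K^2=(40sK)^{-2}$, inequality \eqref{eq:printed} fails once $K$ and then $T$ are large enough.

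\medskip\noindent\emph{(ii)} Take any $n\ge s$, $K=1$, $T=2$, $\eta=1/(20s)$, $\mu_0=1$, and $f_i(x)=x^2/2$ with exact gradients. Let $E^i_t$ be Bernoulli with parameter $p$. Then A1 to A4 hold with $f_*=0$, $L=B=1$, $G=0$ and $\sigma^2=p$. For deterministic weights, $\bar b=1$ and $\bar a\sigma^2=1+p$. So $\eta$ is admissible, and the right side of \eqref{eq:full} stays bounded as $p\to0$.

However, $u_0\ge1/(sp)$ with probability at least $p$. Hence $\E(\mu_1-1)^2\ge\gamma^2/(s^2p)$, and $R^2\ge\frac12\E\mu_1^2\to\infty$ as $p\to0$.
\end{proof}

\end{document}
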